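# Delegating to the Leader: Costly Sequential Voting with Misbehavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society chooses between a good and a bad alternative. Each agent is independently misbehaving with probability $\beta<1/2$. Misbehaving agents want the bad alternative and vote for free, while the others pay a cost $c$ to vote. Agents move once, in sequence, and see the running count. In large electorates, conventional voting and random vote delegation then fail with probability tending to one. We show that another delegation rule succeeds. First, if each delegated vote goes to the alternative that currently leads, every equilibrium fails with probability at most $c/(1-2\beta)$, plus a term exponentially small in the size of the electorate. The rule uses no payments and depends on neither $c$ nor $\beta$. Second, for every monotone and neutral rule that assigns delegated votes according to current vote shares, we find the critical share of misbehaving agents. Only delegation to the leader reaches one half. Third, we bound the failure probability of all public sequential procedures in which each agent moves at most once. This lower bound is asymptotically attained as $c$ and $1-2\beta$ tend to zero.

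## 1 Introduction

This paper asks whether vote delegation can protect a majority that finds voting costly against a minority that does not. The question arises in blockchain governance, where few stakeholders vote and some want to damage the system. It also arises in liquid democracy, where a determined minority may outvote a passive majority.

Gersbach, Mamageishvili and Schneider (2021a) gave a pessimistic answer. In their model, well-behaving agents pay a cost $c$ to vote, misbehaving agents always vote, and delegated votes go to voters at random. In a large electorate, a number of misbehaving voters of order $1/c^2$ suffices to win, with or without delegation. Both methods therefore tolerate only a vanishing share of misbehaving agents.

That result concerns one way of assigning delegated votes. It leaves open whether any delegation rule withstands a constant share of misbehaving agents, which rules do, and how much better a different institution could be. We answer these questions for votes that are cast in sequence and counted in public.

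*Set-up and Results*

There are $n$ agents, each independently misbehaving with probability $\beta<1/2$. We call $\delta=1-2\beta$ the margin. Each agent moves once and either votes or delegates, and simple majority decides. Under *leader delegation*, a delegated vote is counted at once for the alternative that is ahead. We obtain three results.

First, in every equilibrium of leader delegation, the bad alternative wins with probability at most
$$\frac{c}{\delta}+(1-\delta^2)^{n/2}$$
(Theorem 1). The bound also holds if misbehaving agents follow arbitrary strategies based on the public record, provided the others best-respond. For $c=0.01$ and $\beta=1/3$, it is about three percent in a large electorate. Sequential timing alone does not produce this. With the same timing, conventional voting and random delegation fail with probability tending to one, with or without caps (Proposition 1).

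Second, we classify the monotone and neutral rules that give a delegated vote to an alternative with probability $\varphi(s)$ when its current vote share is $s$. Each has a critical share
$$\beta^*(\varphi)=\sup_{s>1/2}\Bigl(1-\frac{s}{\varphi(s)}\Bigr).$$
Below it, the failure probability in large electorates is $O(c)$. Above it, the failure probability tends to one for every $c>0$ (Theorem 2). Such a rule offers protection exactly when it gives the leader more than a proportional part of the delegated votes at some vote share.

Third, we consider all public sequential procedures without payments in which each agent moves at most once. We give an explicit lower bound on their failure probability, and we show that it is asymptotically attained as $c,\delta\to0$ (Theorem 3). If also $c/\delta\to0$, the optimum is asymptotic to $c/(8\delta)$. Leader delegation is then within a factor $8+o(1)$ of the best procedure tailored to $c$ and $\beta$. If instead $\delta/c\to0$, no such procedure does better than a coin toss in the limit. This last conclusion extends to monotone procedures with simultaneous or secret ballots (Proposition 2).

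*Applications*

A blockchain already orders and publishes transactions, and leader delegation only specifies how a silent participant is counted. For liquid democracy, our results identify a benefit of concentration. Rules that spread delegated votes evenly over the active voters hand the decision to the side that finds it cheapest to be active. Rules that concentrate them on the leader allow the majority to keep a lead without paying for it.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 analyzes leader delegation. Section 5 compares it with other rules and procedures, and Section 6 concludes. Appendix A contains the proofs.

## 2 Related Literature

Our starting point is Gersbach, Mamageishvili and Schneider (2021a), who build on the costly voting models of Palfrey and Rosenthal (1983) and Ledyard (1984). We keep their two types of agents and their cost structure. We replace simultaneous moves by sequential ones, and their Poisson population with a known number of misbehaving voters by independent types.

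Gersbach, Mamageishvili and Schneider (2021b) and Gersbach, Schneider and Shahkar (2024) ask which side gains from free, capped or weighted delegation. Kahng, Mackenzie and Procaccia (2018) and Gölz et al. (2018) study the dangers of concentrated voting weight. Gersbach, Schichl and Tejada (2025) analyze costly majority voting with partisans on both sides.

Several remedies for low turnout are known. In Assessment Voting, a first group is subsidized or obliged to vote (Gersbach, Mamageishvili and Tejada, 2021). Ghalme and Meir (2024) restrict the vote to a sample small enough for its members to turn out. Meir et al. (2020) protect a known status quo against sybils, and Beccuti and Schneider (2026) design rewards for delegates. Leader delegation needs no subsidy, no tuned sample size and no distinguished alternative.

The closest procedure is that of Bognar, Börgers and Meyer-ter-Vehn (2015), from whom we take the idea of counting abstention in a sequential vote as support for a default. They show that a fixed default with a declining supermajority requirement is welfare-optimal in a private-values model with equally likely types. Our default moves with the count, our minority is adversarial, and our guarantee covers every equilibrium. Desmedt and Elkind (2010) show that sequential voting with abstention elects the majority's choice between two candidates when preferences are known. Proposition 1 shows that this fails in our setting. Gershkov and Szentes (2009) study costly information acquisition with a secret order of moves.

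Three of our tools have well-known antecedents. Lemma 1 and the first step in the proof of Proposition 2 are variance bounds on influence, as in Al-Najjar and Smorodinsky (2000) and O'Donnell and Servedio (2007). The rules of Theorem 2 are strategic versions of the urn processes of Hill, Lane and Sudderth (1980). Theorem 3 uses a recursion on sets of equilibrium values, in the spirit of Abreu, Pearce and Stacchetti (1990).

## 3 Model

There are two alternatives, $A$ and $B$. One of them, $\theta$, is good, and each is equally likely to be the good one. The agents know $\theta$, but the rules cannot refer to it.

Each agent is independently *misbehaving* with probability $\beta\in(0,1/2)$ and *well-behaving* otherwise. She knows only her own type. A well-behaving agent gains $1$ if the good alternative is adopted and pays $c\in(0,1]$ if she votes. A misbehaving agent gains $1$ if the bad alternative is adopted and votes for free. We write $\delta=1-2\beta$.

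**Procedures.** A *public procedure* is a finite tree whose nodes are public records. Each leaf specifies the adopted alternative. At every other node, an agent who has not moved before sees the record and chooses one of finitely many replies. Each reply determines a lottery over the children of the node.

Exactly one reply, *pass*, is free, and every other reply counts as voting. With two free replies, the procedure could read them as $A$ and $B$, and voting would be costless. A node at which pass is the only reply is a public lottery.

**Equilibrium.** Strategies specify a mixed reply for each $\theta$, each node and each type of mover. Given strategies, let $F_\theta(h)$ be the probability that the bad alternative is adopted when play starts at node $h$. Let $F_\theta(h,s)$ be this probability after reply $s$. Well-behaving agents *best-respond* if, at every node, they use only replies that minimize
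$$F_\theta(h,s)+c\,\mathbf 1\{s\neq\text{pass}\}.$$
The strategies form an *equilibrium* if, in addition, misbehaving agents use only replies that maximize $F_\theta(h,s)$. Equilibria exist by backward induction. The *failure probability* $\varepsilon$ is the average of $F_A$ and $F_B$ at the root.

**Delegation rules.** Let $n$ be odd. Agents $1,\dots,n$ move in this order, and each votes for $A$, votes for $B$, or passes. We consider two families of rules.

A *share rule* is a nondecreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(1-s)=1-\varphi(s)$. A pass is a delegated vote. It is counted at once for $A$ with probability $\varphi(s)$, and for $B$ otherwise. Here $s$ is the share of $A$ among all votes counted so far, with $s=1/2$ at the start. The record shows for which alternative each vote was counted, but not whether it was delegated. The majority of the $n$ votes wins. *Leader delegation* is the share rule with $\varphi(s)=1$ for all $s>1/2$. At a tie it assigns the vote by a fair coin.

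Under a *blind rule*, the record shows all replies. At the end, those who voted receive positive random weights whose joint distribution, given the record, is exchangeable. Weighted majority decides, and a fair coin is used if there is a tie or nobody voted. Conventional voting is the blind rule with unit weights. Handing the passed votes to uniformly random voters, as in Gersbach, Mamageishvili and Schneider (2021a), is also a blind rule. It remains one under a common cap on weights.

## 4 Delegation to the Leader

### 4.1 Main Result

A single vote has almost no direct effect on a majority of $n$ votes. Under leader delegation, however, it can change where all later delegated votes go. Our main result shows that this is enough.

**Theorem 1.** *Under leader delegation, every equilibrium satisfies*
$$\varepsilon\le\frac{c}{\delta}+(1-\delta^2)^{n/2}.$$
*More generally, this bound holds for each $\theta$ and for arbitrary strategies of the misbehaving agents, provided the well-behaving agents best-respond. It also holds if the well-behaving agents have independent private costs in $[0,c]$.*

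**Proof.** See Appendix A. ∎

While the good alternative leads, well-behaving agents support it for free. The lead then tends to grow, and it is unlikely ever to be lost.

While the bad alternative leads, there are two possibilities. If the next vote changes the failure probability by more than $c$, a well-behaving mover casts it, and the count drifts back. If it changes the failure probability by at most $c$, she may delegate, but then little is lost. The proof turns this into a bound that grows by only $c$ for each vote by which the good alternative trails. We never need to compute an equilibrium.

### 4.2 Turnout and Social Welfare

Let $V$ be the number of well-behaving agents who vote. The next lemma shows that no public procedure can sustain an expected turnout that grows with the electorate. We state it in a form that also serves in Section 5.

**Lemma 1.** *Fix $\theta$ and an equilibrium of a public procedure. Let the misbehaving agents use any strategies, while the well-behaving agents keep their equilibrium strategies. Then the bad alternative is adopted with at most its equilibrium probability, and*
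$$\mathbb E[V]\le\frac{3}{\beta c^2}.$$

**Proof.** See Appendix A. ∎

Let per-capita welfare $W$ be the expected total payoff of the well-behaving agents divided by their expected number $(1-\beta)n$.

**Corollary 1.** *Fix $c$ and $\beta$. Along any sequence of equilibria of leader delegation with $n\to\infty$, we have $\liminf W\ge1-c/\delta$.*

**Proof.** The number of well-behaving agents divided by $(1-\beta)n$ tends to $1$ in $L^1$. Expected total voting costs are bounded by Lemma 1. Hence $W=1-\varepsilon+o(1)$, and Theorem 1 applies. ∎

## 5 Comparison with Other Procedures

### 5.1 Conventional Voting and Other Delegation Rules

By Lemma 1, a successful rule must let a bounded expected number of well-behaving voters defeat about $\beta n$ misbehaving ones. Blind rules cannot do this.

**Proposition 1.** *Under any blind rule, every equilibrium satisfies*
$$\varepsilon\ge1-\frac{12}{\beta^2c^2n}-e^{-\beta n/8}.$$

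**Proof.** See Appendix A. ∎

For a share rule $\varphi$, define its *tolerance*
$$\beta^*(\varphi)=\sup_{1/2<s\le1}\Bigl(1-\frac{s}{\varphi(s)}\Bigr)\in\Bigl[0,\frac12\Bigr].$$

**Theorem 2.** *Let $\varphi$ be a share rule.*

*(i) If $\beta<\beta^*(\varphi)$, there is $\eta\in(0,1)$, depending only on $\beta$ and $\varphi$, such that every equilibrium satisfies $\varepsilon\le c/\eta+(1-\eta)^n$.*

*(ii) If $\beta>\beta^*(\varphi)$, then for every fixed $c>0$ we have $\varepsilon\to1$ as $n\to\infty$, uniformly over equilibria.*

**Proof.** See Appendix A. ∎

Suppose that the good alternative has share $s$, all well-behaving agents delegate, and all misbehaving agents vote against it. It then receives the next vote with probability $(1-\beta)\varphi(s)$. The inequality $\beta<\beta^*(\varphi)$ says that this probability exceeds $s$ for some $s>1/2$, so that a lead can sustain itself without costly votes. We make no claim about the boundary case $\beta=\beta^*(\varphi)$.

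The tolerance is zero exactly when $\varphi(s)\le s$ for all $s>1/2$. By monotonicity, it equals $1/2$ only for leader delegation. The table gives examples.

| A delegated vote follows | $\varphi(s)$ for $s>1/2$ | Tolerance |
|---|---|---|
| a fair coin | $1/2$ | $0$ |
| one random earlier vote | $s$ | $0$ |
| the majority of three earlier votes, drawn with replacement | $3s^2-2s^3$ | $1/9$ |
| the leader with probability $a$, otherwise a coin | $(1+a)/2$ | $a/(1+a)$ |
| the leader | $1$ | $1/2$ |

### 5.2 The Best Possible Procedure

A designer who knows $c$ and $\beta$ could also use unequal weights, quotas, early stopping, lotteries or richer messages. We now determine how much this can achieve.

The function
$$\Psi(t)=\beta e^{\beta t}+(1-\beta)e^{-(1-\beta)t}$$
is strictly convex, tends to infinity as $t\to\infty$, and has $\Psi(0)=1$ and $\Psi'(0)=-\delta$. Let $\gamma$ be the unique positive solution of $\Psi(\gamma)=1$. Put $\lambda=\gamma/c$, and let $z\in(0,1/2)$ be the unique solution of
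$$\lambda z=1-e^{-\lambda(1-z)}.\tag{1}$$

**Theorem 3.** *(i) Every equilibrium of every public procedure satisfies $\varepsilon\ge z$.*

*(ii) As $(c,\delta)\to(0,0)$, at any relative speed, there are public procedures all of whose equilibria satisfy $\varepsilon\le(1+o(1))z$. These procedures, and the numbers of agents they use, depend on $c$ and $\beta$.*

**Proof.** See Appendix A. ∎

To read the bound, apply $1-e^{-t}\ge t/(1+t)$ to (1). This gives
$$\frac{c}{\gamma+2c}\le z\le\min\Bigl\{\frac12,\frac c\gamma\Bigr\}.$$
By Taylor's formula, $\gamma=2\delta/\Psi''(t)$ for some $t\in(0,\gamma)$. Since $\Psi''\ge\beta^3$ on $[0,\infty)$, we get $\gamma\le2\delta/\beta^3$. As $\delta\to0$, it follows that $\Psi''(t)\to1/4$, so $\gamma\sim8\delta$.

Hence, if $c\le\delta$ and $\beta$ is bounded away from zero, leader delegation in a large electorate is optimal among public procedures up to a constant factor. If $\delta\to0$ and $c/\delta\to0$, the optimum is asymptotic to $c/(8\delta)$. If $\delta/c\to0$, then $z\to1/2$.

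The last conclusion does not depend on publicity. A *private procedure* approaches agents from a finite population one at a time, each at most once. The choice of the agent, the message sent to her and the final decision may depend on earlier replies and on secret lotteries. The agent sees only her message, which comes from a finite set, and replies $A$, $B$ or pass. Simultaneous elections and secretly drawn committees are special cases.

Order the replies by $B<\text{pass}<A$. The procedure is *monotone* if raising one agent's reply to one message never lowers the probability that $A$ is adopted, whatever the strategies of the others. Always voting for the bad alternative is then weakly dominant for a misbehaving agent.

**Proposition 2.** *In a monotone private procedure, let the misbehaving agents always vote for the bad alternative, and let the well-behaving agents play any Bayesian Nash equilibrium. Then*
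$$\varepsilon\ge\frac12-\frac{\delta}{2\beta(1-\beta)c}.$$

**Proof.** See Appendix A. ∎

The ratio of the margin to the cost thus governs what can be achieved. If $\delta/c\to0$, no procedure in either class does better than a coin toss in the limit. If $\delta/c\to\infty$ and $n\delta^2\to\infty$, leader delegation succeeds with probability tending to one in every equilibrium.

## 6 Conclusion

In a public sequential vote, the safety of delegation depends on where delegated votes go. Spreading them evenly over the voters lets any fixed share of misbehaving agents win a large election. Giving them to the current leader limits the failure probability to about $c/(1-2\beta)$ for every $\beta<1/2$.

Several restrictions remain. Agents have equal weights, move once in an order they do not control, and know which alternative is good. Misbehaving agents may coordinate their strategies, but they do not know each other's identities, and the well-behaving agents respond to the strategies actually used. It would be valuable to allow stake weights and self-chosen timing. The exact worst-equilibrium constant of leader delegation is also open, as is the exact optimum for a fixed margin.

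## A Proofs

We drop the subscript of $F_\theta$ when $\theta$ is fixed.

**Proof of Theorem 1.** Fix $\theta$. Put $\rho=\beta/(1-\beta)$ and $\kappa=2\sqrt{\beta(1-\beta)}=\sqrt{1-\delta^2}$. For integers $\ell$ and $r\ge0$, define
$$U(\ell,r)=w(\ell)+\rho^{\ell/2}\kappa^r,\qquad
w(\ell)=\begin{cases}(c/\delta)\,\rho^{\ell}&\text{if }\ell\ge0,\\ c/\delta+c|\ell|&\text{if }\ell<0.\end{cases}$$
We show that $F(h)\le U(\ell,r)$ whenever the good alternative leads by $\ell$ votes at $h$ and $r$ agents remain. The theorem is the case $(\ell,r)=(0,n)$.

We need two properties of $U$. For $r\ge1$, write $U^\pm=U(\ell\pm1,r-1)$. The first property is
$$(1-\beta)U^++\beta U^-\le U(\ell,r).\tag{2}$$
The term $\rho^{\ell/2}\kappa^r$ satisfies (2) with equality, because $(1-\beta)\rho^{1/2}+\beta\rho^{-1/2}=\kappa$. The difference $w(\ell)-(1-\beta)w(\ell+1)-\beta w(\ell-1)$ equals $0$ for $\ell>0$, equals $(1-\beta)c$ for $\ell=0$, and equals $\delta c$ for $\ell<0$.

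The second property is
$$U(\ell,r)-U^+\ge\begin{cases}0&\text{if }\ell>0,\\(1+\beta)c&\text{if }\ell=0,\\ c&\text{if }\ell<0.\end{cases}\tag{3}$$
Since $\rho^{1/2}\le\kappa$, the left side is at least $w(\ell)-w(\ell+1)$. This difference is positive for $\ell>0$ and equals $c$ for $\ell<0$. For $\ell=0$, it equals $c/(1-\beta)\ge(1+\beta)c$.

We now use induction on $r$. For $r=0$, the lead $\ell$ is odd, and $F(h)=\mathbf 1\{\ell<0\}\le\rho^{\ell/2}$.

For $r\ge1$, the node $h$ has two children. Let $F^+$ and $F^-$ be the values of $F$ after the next vote is counted for the good and the bad alternative, respectively. By induction, $F^\pm\le U^\pm$. Every reply yields a mixture of $F^+$ and $F^-$. Put $\Delta=F^--F^+$.

*Case 1: $\Delta\le0$.* Then $F(h)\le F^+\le U^+$, and (3) applies.

*Case 2: $\ell>0$ and $\Delta>0$, or $\ell=0$ and $\Delta>2c$, or $\ell<0$ and $\Delta>c$.* For any cost in $[0,c]$, every best reply of a well-behaving mover is counted for the good alternative. Indeed, if $\ell>0$, passing yields $F^+$ for free, which is strictly better than voting for the bad alternative. If $\ell\le0$, voting for the good alternative is her unique best reply. A misbehaving mover obtains at most $F^-$. Hence $F(h)\le(1-\beta)F^++\beta F^-$, and (2) applies.

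*Case 3: $\ell<0$ and $0<\Delta\le c$.* Then $F(h)\le F^-\le U^++c$, and (3) applies.

*Case 4: $\ell=0$ and $0<\Delta\le2c$.* A well-behaving mover can obtain $F^++\Delta/2$ for free, so her best replies yield at most this failure probability. Thus
$$F(h)\le F^++(1-\beta)\frac\Delta2+\beta\Delta\le U^++(1+\beta)c,$$
and (3) applies.

The cases are exhaustive, and none of them restricts the reply of a misbehaving mover. ∎

**Proof of Lemma 1.** Let $F$ denote the equilibrium values, and take expectations under the modified play. Fix a non-terminal node $h$, and let $h'$ be the next node. Put $\bar F=\max_sF(h,s)$. Let $\bar F-d$, with $d\ge0$, be the mean of $F(h,s)$ under the new mixed reply of a misbehaving mover.

Define $X=\bar F-d$ if the mover is misbehaving, and $X=F(h,s)$ if she is well-behaving and replies $s$. Then $X$ is a conditional expectation of $F(h')$, and
$$\mathbb E[F(h')]=\mathbb E[X]=F(h)-\beta d.$$
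So $F$ is a supermartingale along the play. This proves the first claim.

Let $q$ be the probability that the mover is well-behaving and votes. On this event, $X\le F(h,\text{pass})-c\le\bar F-c$. For an independent copy $X'$ of $X$, we obtain
$$\operatorname{Var}X=\tfrac12\mathbb E[(X-X')^2]\ge\beta q\,(c-d)_+^2 .$$
The function $u(x)=2x-x^2/2$ is concave and has $u'\ge1$ on $[0,1]$. Therefore
$$\mathbb E[u(F(h'))]\le\mathbb E[u(X)]=u(\mathbb EX)-\tfrac12\operatorname{Var}X\le u(F(h))-\beta d-\tfrac12\beta q\,(c-d)_+^2 .$$
Since $c^2-(c-d)_+^2\le2cd$ and $qc\le1$, the right side is at most $u(F(h))-\beta qc^2/2$. Summing along the play gives $\beta c^2\,\mathbb E[V]/2\le u(1)-u(0)=3/2$. ∎

**Proof of Proposition 1.** Fix $\theta$ and an equilibrium, and let the misbehaving agents switch to always voting for the bad alternative. By Lemma 1, it suffices to bound the probability that the good alternative is adopted in this modified play.

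Let $f$ be the number of misbehaving agents. Chernoff's bound gives $P(f<\beta n/2)\le e^{-\beta n/8}$. Condition on the record and the types, with $f\ge\beta n/2$. By exchangeability, the expected share of the total weight cast for the good alternative is at most $V/(V+f)\le2V/(\beta n)$. The good alternative can be adopted only if this share is at least $1/2$. By Markov's inequality, this has probability at most $4V/(\beta n)$. Taking expectations and using $\mathbb E[V]\le3/(\beta c^2)$ gives the claim. ∎

**Proof of Theorem 2.** Fix $\theta$. Let $S_t$ be the number of the first $t$ votes that are counted for the good alternative.

*Part (i).* Choose $\sigma>1/2$ with $p:=(1-\beta)\varphi(\sigma)>\sigma$. Let $(Y_j)$ be a walk with independent Bernoulli$(p)$ increments. Write $P_{t,k}$ for its law when it starts from $Y_t=k$, and define
$$U(t,k)=P_{t,k}(Y_n<n/2)+c\sum_{j=t}^{n-1}P_{t,k}(Y_j\le\sigma j).$$
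For $t<n$, put $U^+=U(t+1,k+1)$ and $U^-=U(t+1,k)$. Then $U^+\le U^-$ and
$$U(t,k)=c\,\mathbf 1\{k\le\sigma t\}+pU^++(1-p)U^-.$$

We show by backward induction that $F(h)\le U(t,k)$ at every node $h$ of depth $t$ with $S_t=k$. For $t=n$, equality holds. For $t<n$, a misbehaving mover obtains at most $U^-$. There are two cases.

- If $k\le\sigma t$, we compare a well-behaving mover's best reply with voting for the good alternative. This gives $F(h)\le(1-\beta)(U^++c)+\beta U^-\le U(t,k)$, since $p\le1-\beta$.
- If $k>\sigma t$, we compare it with passing, which is counted for the good alternative with probability at least $\varphi(\sigma)$. This gives $F(h)\le pU^++(1-p)U^-=U(t,k)$.

Put $\eta=1-e^{-2(p-\sigma)^2}$. Hoeffding's inequality gives $P_{0,0}(Y_j\le\sigma j)\le(1-\eta)^j$. Hence $U(0,0)\le(1-\eta)^n+c/\eta$.

*Part (ii).* Let the misbehaving agents switch to always voting for the bad alternative. By Lemma 1, it suffices to show that $S_n<n/2$ with probability tending to one in this modified play.

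Put $r=(1-\beta)/(1-\beta^*(\varphi))<1$, and let $s_t=S_t/t$, with $s_0=1/2$. The definition of $\beta^*(\varphi)$, together with $\varphi\le1/2$ on $[0,1/2]$, gives
$$(1-\beta)\varphi(s)\le r\max\{s,1/2\}\qquad\text{for all }s\in[0,1].$$
At most $V$ votes are cast directly for the good alternative. Given the past, vote $j+1$ is a delegated vote for it with probability at most $(1-\beta)\varphi(s_j)$.

The number of such delegated votes, minus the sum of their conditional probabilities, is a martingale with variance at most $n$. We apply Kolmogorov's inequality to this martingale, and Markov's inequality with Lemma 1 to $V$. With probability $1-O(n^{-1/3})$, uniformly over equilibria,
$$S_t\le n^{2/3}+r\sum_{j<t}\max\{s_j,1/2\}\qquad\text{for all }t\le n.\tag{4}$$

Assume (4), and fix $r'\in(r,1)$. Suppose that $s_j\le u$ for all $j\ge t_0$, where $u\ge1/2$ and $t_0$ is an integer. Then (4) gives
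$$s_t\le\frac{n^{2/3}+t_0}{t}+ru\le r'u\qquad\text{for all }t\ge\frac{2(n^{2/3}+t_0)}{r'-r}.$$
Start with $u=1$ and $t_0=0$, and repeat this step until $u<1/2$. The number of repetitions depends only on $r'$. Hence $s_t<1/2$ for all $t$ beyond a threshold of order $n^{2/3}$. For large $n$, this includes $t=n$. ∎

**Proof of Theorem 3(i).** We construct a convex set $K$ that contains $(F_A(h),F_B(h))$ at every node $h$.

*Step 1: the set.* For real $x$, put
$$a(x)=z-\frac{1-e^{-\lambda(x-z)}}{\lambda}.$$
This function is decreasing and strictly convex, with $a(z)=z$ and $a'(z)=-1$. By (1), $a(1)=0$. Let $b=a$ on $[z,1]$. On $[0,z]$, let $b$ be the inverse of this branch:
$$b(x)=z-\frac{\ln(1-\lambda(z-x))}{\lambda}.$$
Then $b$ is a decreasing, strictly convex bijection of $[0,1]$, with $b(b(x))=x$ and $b'(z)=-1$. Comparing power series gives $-\ln(1-t)\ge e^t-1$ for $t\in[0,1)$, so $b\ge a$ on $[0,1]$. Define
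$$K=\{(x,y)\in[0,1]^2:\ y\ge b(x)\}.$$
The set $K$ is convex, symmetric in the two coordinates, and upward closed within the square. It contains $(0,1)$ and $(1,0)$. The tangent at $z$ shows that $x+y\ge2z$ on $K$.

*Step 2: a closure property.* Let $(x_1,y_1),(x_2,y_2)\in K$ with $x_2-x_1\ge c$. We claim that
$$(x,y):=\bigl((1-\beta)x_1+\beta x_2,\ \beta y_1+(1-\beta)y_2\bigr)\in K.\tag{5}$$
By upward closure, we may assume $y_i=b(x_i)$. Then $\Delta_x=x_2-x_1$ and $\Delta_y=y_1-y_2$ are positive.

We prove (5) for such boundary points under the weaker hypothesis $\max\{\Delta_x,\Delta_y\}\ge c$. Replacing the two points by $(y_2,x_2)$ and $(y_1,x_1)$ exchanges $x$ with $y$ and $\Delta_x$ with $\Delta_y$. We may therefore assume $\Delta_x\ge\Delta_y$, and hence $\Delta_x\ge c$.

Since $\lambda\Delta_x\ge\gamma$, we have $\Psi(\lambda\Delta_x)\ge1$. Using $x_1=x-\beta\Delta_x$ and $x_2=x+(1-\beta)\Delta_x$, we get
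$$y\ge\beta a(x_1)+(1-\beta)a(x_2)=z-\frac1\lambda+\frac{e^{-\lambda(x-z)}}{\lambda}\,\Psi(\lambda\Delta_x)\ge a(x).$$

Next, we show that $x_1\ge y_2$. Otherwise $x_1<\min\{x_2,y_2\}\le z$. The function $t+b(t)$ is strictly decreasing on $[0,z]$, and it equals $x_2+y_2$ at both $x_2$ and $y_2$. This would give $x_1+y_1>x_2+y_2$, contrary to $\Delta_x\ge\Delta_y$.

It follows that $x-y=x_1-y_2+\beta(\Delta_x-\Delta_y)\ge0$. Thus $x\ge y\ge a(x)$, which forces $x\ge z$. Hence $y\ge a(x)=b(x)$, and (5) holds.

*Step 3: induction on the tree.* At a leaf, $(F_A,F_B)$ is $(0,1)$ or $(1,0)$. Consider a node $h$ all of whose children have pairs in $K$. For each reply $s$, convexity gives $(x_s,y_s):=(F_A(h,s),F_B(h,s))\in K$. Put $\bar x=\max_sx_s$ and $\bar y=\max_sy_s$.

In equilibrium, the pair at $h$ is a convex combination of points
$$R_{s,t}=\bigl((1-\beta)x_s+\beta\bar x,\ \beta\bar y+(1-\beta)y_t\bigr),$$
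where $s$ and $t$ are best replies of a well-behaving mover for $\theta=A$ and $\theta=B$, respectively. Each of these points lies in $K$:

- If $s=t=\text{pass}$, this follows from upward closure.
- If $s\ne\text{pass}$, then $\bar x\ge x_{\text{pass}}\ge x_s+c$. The points $(x_s,\bar y)$ and $(\bar x,y_t)$ lie in $K$, so (5) gives $R_{s,t}\in K$.
- The case $t\neq\text{pass}$ is symmetric.

So the pair at the root lies in $K$, and $\varepsilon\ge z$. ∎

**Proof of Theorem 3(ii).** Let $\mathcal A$ be the set of pairs $(x,y)$ such that some public procedure has $(F_A,F_B)=(x,y)$ at the root in every equilibrium. This set contains $(0,1)$ and $(1,0)$. It is symmetric, and public lotteries make it convex. Define
$$m=\inf_{(x,y)\in\mathcal A}\frac{x+y}2,\qquad G(x)=\inf\{y:(x,y)\in\mathcal A\}\quad\text{for }x\in[0,1].$$
By part (i), $z\le m\le1/2$. It suffices to show that $m/z\to1$.

The function $G$ is convex and satisfies $0\le G(x)\le1-x$, so it is nonincreasing. The definition of $m$ gives $G(x)\ge2m-x$. By symmetry and convexity, $\mathcal A$ contains points $(t,t)$ with $t$ arbitrarily close to $m$. Hence $G(x)\le m$ for all $x>m$.

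*Step 1: adding one voter.* Fix $c'>c$. Suppose that $x_1=x-\beta c'$ and $x_2=x+(1-\beta)c'$ lie in $[0,1]$. We claim that
$$G(x)\le\beta G(x_1)+(1-\beta)G(x_2).\tag{6}$$
Take any $(x_1,y_1),(x_2,y_2)\in\mathcal A$. If $y_1<y_2$, then $G(x)\le G(x_1)\le\beta y_1+(1-\beta)y_2$.

If $y_1\ge y_2$, add a new first mover with two replies. Voting starts the procedure for $(x_1,y_1)$, and passing starts the procedure for $(x_2,y_2)$. For $\theta=A$, a well-behaving mover strictly prefers to vote, since $x_2-x_1>c$, and a misbehaving mover obtains $x_2$. For $\theta=B$, a well-behaving mover strictly prefers to pass, and a misbehaving mover obtains $y_1$. So $(x,\beta y_1+(1-\beta)y_2)\in\mathcal A$. Taking infima over $y_1$ and $y_2$ proves (6).

*Step 2: a stopped walk.* Put $M=(\gamma+c)^{-1/2}$. As $(c,\delta)\to(0,0)$, we have $\gamma\to0$. Therefore $M\to\infty$, $M\gamma\to0$ and $Mc\to0$. For small $c$ and $\delta$, and for $c'$ close to $c$, the point $X_0=m+Mc'$ lies in the interval $(m+c',1-c')$.

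Start a walk at $X_0$ with steps $-\beta c'$ with probability $\beta$, and $(1-\beta)c'$ with probability $1-\beta$. Stop it when it leaves this interval, and let $\pi$ be the probability that it leaves on the right. The stopped walk stays in $(m,1)$.

By (6), $G(X_j)$ is a bounded submartingale. It is at most $m$ at a left exit and at most $c'$ at a right exit. Therefore $m-Mc'\le G(X_0)\le(1-\pi)m+c'$, which gives
$$\pi m\le(M+1)c'.\tag{7}$$

Since $\Psi(\gamma)=1$, the process $1-\exp(-\gamma(X_j-m)/c')$ is a bounded martingale. At a left exit, it is at most $\gamma$. At a right exit, it is at most $1-e^{-\lambda(1-z)}=\lambda z$, because $c'>c$ and $m\ge z$. Optional stopping gives
$$1-e^{-M\gamma}\le\gamma+\pi\lambda z.\tag{8}$$

For small $c$ and $\delta$, the number $1-e^{-M\gamma}-\gamma$ is positive. Combining (7) and (8) and letting $c'\downarrow c$ yields
$$\frac mz\le\frac{(M+1)\gamma}{1-e^{-M\gamma}-\gamma}.$$
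The right side tends to $1$, because $M\to\infty$ and $M\gamma\to0$. ∎

**Proof of Proposition 2.** Put $v=\beta(1-\beta)$. Consider first $\theta=A$, and let $P_A$ be the equilibrium law of the play, including the secret lotteries. Let $E$ be the event that $B$ is adopted.

By monotonicity, a well-behaving agent never votes for $B$ after a message that she receives with positive probability. Let $\alpha_i(\mu)$ be the probability that a well-behaving agent $i$ votes for $A$ after message $\mu$. Write $\alpha_i$ for its value at the message that $i$ receives, with $\alpha_i=0$ if she is not approached. Put $N=\sum_i\mathbb E[\alpha_i]$.

*Step 1: turnout is bounded.* Define
$$\xi_i=(1-\beta)\,\alpha_i\,\mathbf 1\{i\text{ is misbehaving}\}-\beta\,\mathbf 1\{i\text{ is well-behaving and votes for }A\}.$$
In the order of approach, these are martingale differences. Their conditional variances are $\beta(1-\beta)^2\alpha_i^2+(1-\beta)\beta^2\alpha_i\le v\alpha_i$.

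Suppose that $i$ receives $\mu$ with positive probability and $\alpha_i(\mu)>0$. Compared with voting for $A$, passing raises the conditional probability of $E$ by at least $c$. By monotonicity, so does voting for $B$. Hence $\mathbb E[\xi_i\mathbf 1_E]\ge vc\,\mathbb E[\alpha_i]$. The Cauchy–Schwarz inequality gives
$$vcN\le\operatorname{Cov}\Bigl(\sum_i\xi_i,\mathbf 1_E\Bigr)\le\tfrac12\sqrt{vN},$$
so $N\le1/(4vc^2)$.

*Step 2: a nearby population.* Let $Q_A$ be the law of the play when each agent independently behaves in one of three ways:

1. With probability $\beta$, she always votes for $B$.
2. With probability $\beta$, she votes for $A$ with probability $\alpha_i(\mu)$ and otherwise passes.
3. With probability $\delta$, she votes for $B$ with probability $\alpha_i(\mu)$ and otherwise passes.

Given the past, the replies $A$ and $B$ have probabilities $(1-\beta)\alpha_i$ and $\beta$ under $P_A$. Under $Q_A$, they have probabilities $\beta\alpha_i$ and $\beta+\delta\alpha_i$. Passing has the same probability under both laws. The relative entropy of one reply is at most its $\chi^2$-divergence, which is
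$$\frac{\delta^2\alpha_i}{\beta}+\frac{\delta^2\alpha_i^2}{\beta+\delta\alpha_i}\le\frac{\delta^2\alpha_i}{v}.$$
The chain rule gives $\mathrm{KL}(P_A\|Q_A)\le\delta^2N/v\le\delta^2/(4v^2c^2)$. By Pinsker's inequality, the total variation distance between $P_A$ and $Q_A$ is at most $\delta/(2vc)$. Define $P_B$ and $Q_B$ in the same way for $\theta=B$, with the roles of $A$ and $B$ exchanged. They satisfy the same bound.

*Step 3: the two nearby populations are ordered.* Couple behavior 1 of $Q_A$ with behavior 2 of $Q_B$, behavior 2 of $Q_A$ with behavior 1 of $Q_B$, and the two behaviors 3 with each other. Then each agent's reply to each message is weakly higher under $Q_B$ than under $Q_A$. By monotonicity,
$$Q_A(A\text{ is adopted})\le Q_B(A\text{ is adopted}).$$
Thus $Q_A(B\text{ is adopted})+Q_B(A\text{ is adopted})\ge1$. Replacing each $Q_\theta$ by $P_\theta$ gives $2\varepsilon\ge1-\delta/(vc)$. ∎
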